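# The Leakage of Sparse Secret Sharing: A Phase Transition and the Price of Linear Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse secret sharing encodes sparse private matrices into sparse shares and accepts some leakage in return. The schemes of Bitar, Egger, Wachter-Zeh and Xhemrishi tolerate no collusion, and their leakage is proportional to the number $N$ of entries. We study the smallest leakage of *any* scheme in which $t$ of $n$ shares reconstruct without error and $z$ workers collude. The entries are i.i.d. with uniform non-zero values, and sparsity is the expected fraction of zeros. For a fixed field and fixed parameters, we find three regimes as $N$ grows. If the shares may be denser than the input by any fixed margin, the total leakage is exponentially small, and we determine its exponent. At equal sparsity it is $(\frac{t-z}{2}+o(1))\ln N$. For sparser shares it is linear, down to a threshold below which no scheme exists. For $t=z+1$, the first regime is determined up to a constant factor and the second up to an additive constant. For $t=z+1$ we also prove that linear decoding forces linear leakage. Over fields with more than $n$ elements, and for shares at least as dense as the input, we determine this leakage to leading order as the density of the shares tends to zero.

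**Index Terms.** Sparse secret sharing, collusion, optimal leakage, information-theoretic privacy.

## I. Introduction

A main node that hands private data to untrusted workers can protect it by secret sharing [2]. When the data is a sparse matrix, this protection is costly. Classical shares are uniformly distributed, so the workers lose the savings that sparse formats offer. It is therefore natural to ask how much information must be revealed if the shares are to stay sparse.

*Related work:* Bitar, Egger, Wachter-Zeh and Xhemrishi [1] formulated this question for $n$ shares, reconstruction threshold $t$ and $z$ colluding workers, following earlier work on private storage [3]. Their main theorem [1, Thm. 2] concerns $t=2$, $z=1$ and shares $A+\alpha_iR$. It minimizes the leakage over a two-parameter family of distributions from which $R$ is drawn entry by entry. The minimum is a positive constant per entry. Collusion and correlated entries are left open in [1]. Das et al. [4] add a sparse mask to low-weight encodings, again without collusion and with leakage proportional to the size of the matrix.

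Other works constrain the size of the shares instead of their sparsity. Koga [5] proves coding theorems for threshold schemes for a general source when almost no information may be revealed. Chou and Kliewer [6] determine the optimal share size when a given fraction of the secret may leak, using ramp schemes [7]. The leading term in the third part of our Theorem 1 is what their trade-off gives after source coding. Our main concern is the range in which that leading term vanishes. Hiding a length by padding, with mutual information as the criterion, is studied in [8].

*Contributions:* We optimize over all error-free schemes, for every fixed field and all fixed $1\le z<t\le n$, under the input model of [1].

- When the shares are strictly less sparse than the input, we reduce the leakage from $\Theta(N)$ to $e^{-\Theta(N)}$ and prove that our exponent is optimal. At equal sparsity the optimum is logarithmic (Theorem 1).
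- These schemes are nonlinear. They suit storage, but their shares cannot simply be multiplied by the workers. For $t=z+1$, we prove that nonlinearity is necessary for sublinear leakage (Proposition 1).
- For $t=z+1$, field size $q>n$ and shares at least as dense as the input, we find the leading term of the optimal leakage of linearly decodable schemes at low density (Theorem 2). The converse covers decoders that mix different entries. The matching schemes are polynomial, so they support matrix multiplication with colluding workers.
- We give information-theoretic guarantees for correlated entries (Theorem 3).

*Organization:* Sections II and III fix the notation and the problem. Section IV states the model and the results. Section V constructs the nonlinear schemes, and Section VI treats linear decoding. Section VII considers correlated entries, and Section VIII concludes. The converse proofs are in the Appendix.

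## II. Notation

Information is measured in nats. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $X_{\mathcal Z}=(X_i)_{i\in\mathcal Z}$. Matrices are treated as vectors, and $\mathrm{wt}$ counts non-zero entries. The KL divergence is $D$, and $d(x\|y)$ is the divergence between Bernoulli laws. We use $d(x\|y)\ge(\sqrt x-\sqrt y)^2$. Let
$$h(x)=-x\ln x-(1-x)\ln(1-x)+x\ln(q-1).$$
This function is concave and increases to $\ln q$ on $[0,1-1/q]$. Hamming spheres and balls in $\mathbb F_q^M$ have sizes $S_M(w)=\binom Mw(q-1)^w$ and $V_M(w)=\sum_{j\le w}S_M(j)$.

We use the following standard estimates.

- **(E1)** $S_M(w)\ge e^{Mh(w/M)}/\sqrt{2M}$. If $w/M\le1-1/q$, then $V_M(w)\le e^{Mh(w/M)}$.
- **(E2)** $\ln S_M(w)=Mh(w/M)-\frac12\ln M+O(1)$, uniformly for $w/M$ in a compact subset of $(0,1)$.
- **(E3)** If $X\in\mathbb F_q^N$ is random, $x\le1-1/q$ and $\mathbb E\,\mathrm{wt}(X)\le xN$, then $H(X)\le Nh(x)$.
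- **(E4)** For each $x<1-1/q$ there is $\lambda>1$ such that, for large $N$ and $0\le w\le xN$, we have $S_N(w+1)\ge\lambda S_N(w)$ and $V_N(w)\le\frac{\lambda}{\lambda-1}S_N(w)$.

## III. Problem Formulation

Let $1\le z<t\le n$ and $k=t-z$. As in [1, Def. 1], the input consists of $k$ matrices with $N$ entries each, and every share is one matrix of that size over the same field. A *coalition* is a set of $z$ workers.

**Definition 1 (Sparse secret sharing).** A scheme with sparsity $s_d$ is a randomized map from $A\in\mathbb F_q^{kN}$ to shares $X_1,\dots,X_n\in\mathbb F_q^N$ with two properties.

1. *Reconstruction:* $H(A\mid X_{\mathcal T})=0$ whenever $|\mathcal T|=t$.
2. *Sparsity:* The expected fraction of zeros in each share is at least $s_d$.

Its *leakage* is $\varepsilon=\max_{|\mathcal Z|=z}I(A;X_{\mathcal Z})$.

The decoder has no key or side information, and $\varepsilon$ is not normalized by $N$. For shares with i.i.d. entries, the expected fraction of zeros is the sparsity level used in [1]. We do not require the entries of a share to be i.i.d.

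**Definition 2 (Linear decoding).** A scheme is *linearly decodable* if, for each $\mathcal T$ of size $t$, there are fixed $\mathbb F_q$-linear maps $M_{\mathcal T,i}$ with $A=\sum_{i\in\mathcal T}M_{\mathcal T,i}X_i$.

The encoder remains arbitrary. In particular, Definition 2 covers Shamir's scheme with any joint distribution of the padding matrices and the input.

## IV. System Model and Main Results

### A. Private Matrices

Except in Section VII, the entries of $A$ are i.i.d. Each is zero with probability $s$ and is otherwise uniform on $\mathbb F_q^*$. We work with the densities
$$\rho=1-s,\qquad\delta=1-s_d,\qquad 0<\rho,\delta<1-1/q.$$
Thus $H(A)=kNh(\rho)$.

Let $U=\mathrm{wt}(A)$ and $p(u)=\Pr(U=u)$. Given $U$, the input is uniform on a sphere. Since $U$ is binomial, $\max_up(u)=O(N^{-1/2})$ and $H(U)=\frac12\ln N+O(1)$. For $u/(kN)$ in a compact subset of $(0,1)$,
$$p(u)=\Theta(N^{-1/2})\,e^{-kN\,d(u/(kN)\,\|\,\rho)}.\tag{1}$$

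Let $\varepsilon^\star$ be the smallest leakage of a scheme with sparsity $s_d$. Let $\varepsilon^\star_{\rm lin}$ be the smallest leakage of a linearly decodable one.

### B. Main Results

**Theorem 1.** *Fix $q,n,t,z,\rho,\delta$ and let $N\to\infty$.*

1. *If $\delta>\rho$, then $\varepsilon^\star=e^{-kNd(\delta\|\rho)+O(\ln N)}$. For $t=z+1$,*
$$\varepsilon^\star=\Theta\big(N^{-1/2}e^{-Nd(\delta\|\rho)}\big).$$
2. *If $\delta=\rho$, then $\varepsilon^\star=\frac k2\ln N+O(\ln\ln N)$. For $t=z+1$,*
$$\varepsilon^\star=\tfrac12\ln N+O(1).$$
3. *If $\delta<\rho$ and $th(\delta)>kh(\rho)$, then*
$$\varepsilon^\star=kN\big(h(\rho)-h(\delta)\big)+O(\ln N).$$
*If $th(\delta)<kh(\rho)$, no scheme exists.*

For $t=z+1$, the number of shares and the size of the coalitions affect only the implied constants in parts 1 and 2.

For comparison, take $q=89$, $s=0.95$ and $s_d=0.9$. The optimized two-share scheme of [1] leaks a fraction $0.234$ of $H(A)$ per share, which is about $0.099N$ nats. By Theorem 1, the optimum is $\Theta(N^{-1/2}e^{-EN})$ with $E=d(0.1\|0.05)\approx0.0207$.

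Linear decoding rules out such behavior.

**Proposition 1.** *For $t=z+1$ and every $N$, each linearly decodable scheme satisfies*
$$\varepsilon\ge\frac{N\rho^2}{2q^2}\Big(1-\frac{h(\delta)}{\ln q}\Big)^2.$$

At low density we can identify the right constant. Put
$$c=\binom nz,\qquad\gamma=1-\frac1c,\qquad\Phi=\min\Big\{\ln\frac1\delta,\ \gamma\ln\frac q\delta\Big\}.$$

**Theorem 2.** *Let $t=z+1$, $q>n$ and $0<\rho\le\delta\le1/4$. There is a constant $C_n$, depending only on $n$, such that for every $N\ge1$,*
$$\Phi-\ln\ln\frac1\delta-C_n\ \le\ \frac{\varepsilon^\star_{\rm lin}}{\rho N}\ \le\ \Phi+C_n.$$

Since $\Phi\ge\frac12\ln(1/\delta)$, this gives $\varepsilon^\star_{\rm lin}=(1+o(1))\rho N\Phi$ as $\delta\to0$, uniformly in $q$, $\rho$ and $N$. The minimum in $\Phi$ changes branch at $q=\delta^{-1/(c-1)}$.

## V. Sparse Secret Sharing on Hamming Spheres

We compress the input, apply a polynomial ramp scheme [2], [7], and represent each share by a vector of prescribed weight. The weight adapts to the input, so that even dense inputs are recovered without error.

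Throughout this section $N$ is large. Let $w^*=\lfloor(1-1/q)N\rfloor$ and $b_w=\lfloor\log_2S_N(w)\rfloor$ for $w\in[w^*]$. The sequence $b_w$ is non-decreasing, and $2^{b_1}\ge n$. For each $w$, fix distinct points $\alpha_1,\dots,\alpha_n\in\mathbb F_{2^{b_w}}$ and an injection $\psi_w$ from this field into the vectors of weight $w$ in $\mathbb F_q^N$. Enumerative coding [9] provides explicit injections.

**Construction 1.** The design consists of a random *level* $W\in[w^*]$, which may depend on $A$, and a binary prefix-free code for each level $w$. This code covers the inputs that can occur at level $w$, and its lengths satisfy $\ell_w(a)\le tb_w$. The main node proceeds as follows.

1. It draws $W$ and extends the codeword of $A$ to $tb_W$ bits with fresh uniform bits.
2. It reads these bits, in order, as the coefficients $f_{t-1},\dots,f_0$ of a polynomial $f$ over $\mathbb F_{2^{b_W}}$.
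3. It outputs $X_i=\psi_W(f(\alpha_i))$ for $i\in[n]$.

By (E2), $b_{w^*}\ln2=N\ln q-\frac12\ln N+O(1)$. Since $t\ge k+1$, level $w^*$ has room for a flag bit and the *plain code*, which describes any input in $\lceil kN\log_2q\rceil$ bits.

### A. Analysis of Sparsity and Leakage

**Lemma 1.** *In Construction 1, every share has weight $W$, any $t$ shares determine $A$, and*
$$\varepsilon\le I(A;W)+\ln2\cdot\mathbb E\big(\ell_W(A)-kb_W\big)^+.\tag{2}$$

*Proof.* The decoder reads $W$ from the weight of a share, inverts $\psi_W$, interpolates $f$ and parses the codeword.

For the leakage, use $I(A;X_{\mathcal Z})\le I(A;W)+I(A;X_{\mathcal Z}\mid W)$. Given $W=w$, the entropy of $X_{\mathcal Z}$ is at most $zb_w$ bits. Now also fix $A=a$ and the $k$ highest coefficients. Then $X_{\mathcal Z}$ is in bijection with $(f_{z-1},\dots,f_0)$, because a square Vandermonde matrix on distinct points is invertible. These coefficients contain $zb_w-(\ell_w(a)-kb_w)^+$ fresh uniform bits. Subtracting the two entropy bounds gives (2). ∎

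### B. Choice of the Level

We now prove the upper bounds of Theorem 1. Put $w_0=\lfloor\delta N\rfloor-2$.

*1) The case $\delta>\rho$.* Fix $\delta<\delta_1<\delta_2<1-1/q$, and take $\lambda$ from (E4) with $x=\delta_2$. Let $r$ be the least integer with $\lambda^r\ge4\lambda/(\lambda-1)$ if $k=1$, and with $\lambda^r\ge4\sqrt{2N}$ if $k>1$. Thus $r=O(1)$ for $k=1$, and $r=O(\ln N)$ in general. Define
$$\omega(u)=\begin{cases}\lceil u/k\rceil+r,&u\le k\delta_1N,\\ w^*,&u>k\delta_1N.\end{cases}$$
For $u\le k\delta_1N$, (E1) and (E4) give
$$V_{kN}(u)\le\big(S_N(\omega(u))/4\big)^k\le2^{kb_{\omega(u)}-1}.\tag{3}$$

List the inputs by non-decreasing weight. At level $w$, the first $2^{kb_w-1}$ inputs receive the words of length $kb_w$ that begin with $0$. At level $w^*$, every other input receives a $1$ followed by its plain code.

Let $\Gamma$ be independent of $A$, with $\Pr(\Gamma=j)=2^{-j-1}$ for $j\ge0$. Set
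$$\Delta=(\omega(U)-w_0)^+,\qquad W=\min\{w_0+\Delta+\Gamma,\ w^*\}.$$
The shift $\Delta$ makes room for unusually dense inputs, and the noise $\Gamma$ masks this shift.

Since $W\ge\omega(U)$, (3) shows that every input with $U\le k\delta_1N$ has a word of length $kb_W$. All heavier inputs are placed at level $w^*$. By the Chernoff bound, the last term of (2) is $O(Ne^{-kNd(\delta_1\|\rho)})$.

The divergence of the law of $j+\Gamma$ from that of $\Gamma$ is $j\ln2$. Hence
$$I(A;W)\le I(A;\Delta+\Gamma)\le\mathbb E\,D(P_{\Delta+\Gamma\mid A}\|P_\Gamma)=\ln2\cdot\mathbb E\Delta.$$

Let $u_1=k(w_0-r-1)$. Then $\Delta\le(U-u_1)^+/k+N\mathbf 1\{U>k\delta_1N\}$. For $u\ge u_1$, the ratio $p(u+1)/p(u)$ is at most a constant below $1$, so $\mathbb E(U-u_1)^+=O(p(u_1))$. By (1) and $d(\delta_1\|\rho)>d(\delta\|\rho)$, both $\mathbb E\Delta$ and $\varepsilon$ are at most
$$N^{-1/2}e^{-kNd(\delta\|\rho)+O(r)}.$$
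Finally, $\mathbb EW\le w_0+1+\mathbb E\Delta\le\delta N$.

*2) The case $\delta=\rho$.* Fix a small $\eta>0$, and call an input *typical* if $|U-k\rho N|\le\eta N$. Atypical inputs use level $w^*$ and the plain code. They have exponentially small probability, so they contribute $o(1)$ to $\mathbb EW$ and to the last term of (2).

For typical inputs take $W=\lfloor U/k\rfloor-1$. Then $\mathbb EW\le\rho N$. The inputs at a level $w<w^*$ lie in $k$ consecutive spheres of radius $kw+O(1)$. By (E2), a fixed-length code for them has
$$\ell_w\ln2=kNh(w/N)-\tfrac12\ln N+O(1),$$
whereas
$$kb_w\ln2=kNh(w/N)-\tfrac k2\ln N+O(1).$$
Since $b_w=\Theta(N)$, this code fits in $tb_w$ bits. Also $I(A;W)\le H(U)$. Lemma 1 gives $\varepsilon\le\frac k2\ln N+O(1)$.

*3) The case $\delta<\rho$.* Treat atypical inputs as before, and use level $w_0$ for typical ones. Then $\mathbb EW\le\delta N$ and $I(A;W)\le\ln2$.

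Encode a typical input by its weight, in a fixed number of bits, followed by its rank in its sphere. This gives $\ell_{w_0}(A)\ln2=kNh(U/(kN))+O(\ln N)$. Because $kh(\delta)<kh(\rho)<th(\delta)$, a small enough $\eta$ ensures $kb_{w_0}\le\ell_{w_0}(A)\le tb_{w_0}$. Lemma 1 and the concavity of $h$ give
$$\varepsilon\le kN\big(h(\rho)-h(\delta)\big)+O(\ln N).$$

### C. Optimality

An exponentially small lower bound must come from rare inputs. The next lemma isolates their contribution.

**Lemma 2.** *Let $A,X$ be finite random variables, and let $\mathcal G$ be an event of positive probability determined by $A$. Then*
$$\frac{I(A;X)}{\Pr(\mathcal G)}\ge D(P_{A,X\mid\mathcal G}\|P_{A\mid\mathcal G}\times P_X)=I(A;X\mid\mathcal G)+D(P_{X\mid\mathcal G}\|P_X).$$

*Proof.* In $I(A;X)=\sum_aP_A(a)D(P_{X\mid A=a}\|P_X)$, keep only the terms belonging to $\mathcal G$. The equality follows by inserting $P_{X\mid\mathcal G}$ in the logarithm. ∎

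Perfect secrecy requires a share to take at least as many values as the secret; see [10] for bounds of this kind for ciphers with non-uniform sources. We need a quantitative version of that counting argument.

**Lemma 3.** *Let $t=z+1$. Every scheme satisfies, for all $i\in[n]$ and $0\le u,w\le N$,*
$$\Pr(\mathrm{wt}(X_i)\le w)\le\frac{2V_N(w)}{S_N(u)}+\frac{8\varepsilon}{p(u)}.$$

*Proof.* Let $\beta=\Pr(\mathrm{wt}(X_i)\le w)$, and let $\beta_u$ be the same probability given $U=u$. Since $I(A;X_i)\le\varepsilon$, Lemma 2 and data processing give $d(\beta_u\|\beta)\le\varepsilon/p(u)$. Hence
$$\sqrt\beta\le\sqrt{\beta_u}+\sqrt{\varepsilon/p(u)}.$$

Choose a coalition $\mathcal Z\not\ni i$. Let $\mathcal E$ be the set of pairs $(a,x_{\mathcal Z})$ such that $(x_{\mathcal Z},x_i)$ decodes to $a$ for some $x_i$ of weight at most $w$. Under $P_{A,X_{\mathcal Z}\mid U=u}$, this set has probability at least $\beta_u$. Each $x_{\mathcal Z}$ is paired with at most $V_N(w)$ inputs, so under $P_{A\mid U=u}\times P_{X_{\mathcal Z}}$ it has probability at most $V_N(w)/S_N(u)$. Lemma 2 and data processing now give
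$$\sqrt{\beta_u}\le\sqrt{V_N(w)/S_N(u)}+\sqrt{\varepsilon/p(u)}.$$
Combine the two inequalities and use $(x+y)^2\le2x^2+2y^2$. ∎

Appendix A derives the lower bounds and completes the proof of Theorem 1.

## VI. Linearly Decodable Schemes

In this section $t=z+1$.

### A. Polynomial Shares with Collusion

Assume the hypotheses of Theorem 2, and fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q^*$. For a coalition $\mathcal S$, let $g_{\mathcal S}(x)=\prod_{i\in\mathcal S}(1-x/\alpha_i)$.

**Construction 2.** Each entry $a$ of $A$ is shared independently as $(f(\alpha_i))_{i\in[n]}$, where $\deg f\le z$ and $f(0)=a$. Non-zero entries are *active*, and a zero entry is made active with probability $(\delta-\rho)/(1-\rho)$. Inactive entries use $f=0$. One of the following rules is fixed for all active entries.

- **(a)** Draw $f$ uniformly subject to $f(0)=a$.
- **(b)** Draw a uniform coalition $\mathcal S$. If $a\ne0$, set $f=ag_{\mathcal S}$. If $a=0$, independently draw a uniform coalition $\mathcal S'$ and a uniform $a'\in\mathbb F_q^*$. Define $f$ by $f(0)=0$ and $f(\alpha_i)=a'g_{\mathcal S}(\alpha_i)$ for $i\in\mathcal S'$.

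Rule (a) hides the value of a non-zero entry, but exposes its position among the active ones. Rule (b) shows only zeros to one coalition, at the cost of exposing the value to the others.

**Lemma 4.** *Construction 2 is linearly decodable and has sparsity $s_d$. Its leakage is at most $\rho N(\ln\frac1\delta+1)$ under rule (a), and at most $\rho N(\gamma\ln\frac q\delta+2\ln c+2)$ under rule (b).*

*Proof.* Decoding is Lagrange interpolation, and an entry is active with probability $\delta$.

Fix a coalition $\mathcal Z$. Let $P_a$ be the law of its view of one entry with value $a$, and let $Q$ be the unconditional law. The leakage per entry is
$$(1-\rho)D(P_0\|Q)+\frac{\rho}{q-1}\sum_{a\ne0}D(P_a\|Q).$$
Since $Q\ge(1-\rho)P_0$, the first term is at most $-(1-\rho)\ln(1-\rho)\le\rho$.

Let $a\neq0$. Under rule (a), the view of every active entry is uniform. So $Q\ge\delta P_a$ and $D(P_a\|Q)\le\ln(1/\delta)$.

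Under rule (b), we have $\mathcal S=\mathcal Z$ with probability $1/c$. The view is then zero, and $Q(0)\ge1-\delta\ge3/4$. For any other $\mathcal S$, the view of $ag_{\mathcal S}$ has $Q$-probability at least
$$\frac{\rho}{(q-1)c}+\frac{\delta-\rho}{(q-1)c^2}\ge\frac{\delta}{qc^2}.$$
Therefore $D(P_a\|Q)\le\mathbb E_{P_a}\ln(1/Q)\le\ln\frac43+\gamma\ln(qc^2/\delta)$. ∎

Taking the better rule proves the upper bound of Theorem 2.

**Remark 1 (Matrix multiplication).** Suppose that $n\ge2z+1$ and that two independent matrices are shared independently by Construction 2. The products of their shares are evaluations of a polynomial of degree at most $2z$. Any $2z+1$ responses therefore determine the product of the inputs.

**Remark 2 (No collusion).** For $z=1$, both rules belong to the family optimized in [1]. Mixing them with uniform padding makes the sparsity exactly $s_d$ and, by convexity, does not increase the leakage. Theorem 2 thus shows that the schemes of [1] are optimal to leading order, as $\delta\to0$, among all linearly decodable schemes.

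### B. Reduction to a Single Entry

A linear decoder may mix entries, so the positions of zeros in a share need not relate to those in $A$. We use only the fact that a sparse share has low entropy. The argument is in the spirit of the lower bounds for two-query linear locally decodable codes [11].

Let $J$ be uniform on $[N]$ and independent of everything else. For a coalition $\mathcal Z$, put $O_{\mathcal Z}=(J,A_{<J},X_{\mathcal Z})$, where $A_{<J}$ denotes the first $J-1$ entries. For each pair $(\mathcal Z,i)$ with $i\notin\mathcal Z$, let $\mathcal T=\mathcal Z\cup\{i\}$ and define
$$Y=\sum_{l\in\mathcal Z}M_{\mathcal T,l}X_l,\qquad Y'=M_{\mathcal T,i}X_i,\qquad\Pi=(J,Y_{<J},Y'_{<J}).$$
Then $A=Y+Y'$. The variables $Y,Y',\Pi$ depend on the pair $(\mathcal Z,i)$.

**Lemma 5.** *Every linearly decodable scheme has the following properties.*

1. *$I(A_J;O_{\mathcal Z})\le\varepsilon/N$ for every coalition $\mathcal Z$.*
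2. *$O_{\mathcal Z}$ determines $(\Pi,Y_J)$, and $O_{\mathcal Z'}$ determines $(\Pi,Y'_J)$ whenever $i\in\mathcal Z'$.*
3. *$H(Y'_J\mid\Pi)\le h(\delta)$.*

*Proof.* The entries of $A$ are i.i.d., so
$$I(A;X_{\mathcal Z})=\sum_jI(A_j;A_{<j},X_{\mathcal Z})=N\,I(A_J;O_{\mathcal Z}).$$
The second claim follows from $A_{<J}=Y_{<J}+Y'_{<J}$. For the third, (E3) gives
$$N\,H(Y'_J\mid\Pi)\le\sum_jH(Y'_j\mid Y'_{<j})=H(Y')\le H(X_i)\le Nh(\delta).\qquad∎$$

Appendices B and C use this lemma to prove the lower bound of Theorem 2 and Proposition 1.

## VII. Matrices with Correlated Entries

For correlated entries, [1] proposes random permutations, without an information-theoretic guarantee. Lemma 1 makes no assumption on the law of $A$, so Construction 1 provides such guarantees directly.

**Theorem 3.** *Fix $q,n,t,z$ and let $N\to\infty$.*

1. *For $t=z+1$, there is a single scheme that always satisfies $\mathrm{wt}(X_i)\le\mathrm{wt}(A)$ and leaks at most $\frac32\ln N+O(1)$ under every distribution of $A$.*
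2. *Fix $0<\delta<1-1/q$. Suppose that $-\frac1{kN}\ln P_A(A)$ converges in probability to a constant $\bar H$ with $k\bar H<th(\delta)$. Then $\varepsilon^\star/(kN)\to(\bar H-h(\delta))^+$.*

*Proof.* For part 1, take $W=\min\{U,w^*\}$. We add a level $0$, at which the zero input receives zero shares; this level contributes nothing to the last term of (2). For $0<w<w^*$, encode the rank of $A$ in its sphere with at most $b_w+1\le tb_w$ bits. At level $w^*$, use the plain code, whose excess over $b_{w^*}$ bits is $\frac12\ln N+O(1)$ nats. Since $I(A;W)\le\ln(N+1)$, Lemma 1 gives the claim.

For part 2, fix a small $\eta>0$. At most $e^{kN(\bar H+\eta)}$ inputs have probability at least $e^{-kN(\bar H+\eta)}$, and together they have probability $1-o(1)$. Give them a fixed-length code at level $\lfloor(\delta-\eta)N\rfloor$, which fits for small $\eta$. Give all other inputs the plain code at level $w^*$. Then $\mathbb EW\le\delta N$ for large $N$, and Lemma 1 yields
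$$\varepsilon\le kN\big(\bar H+\eta-h(\delta-\eta)\big)^++o(N).$$
Let $\eta\to0$. Conversely, $H(A)\ge kN(\bar H-o(1))$, and inequality (4) in Appendix A holds for every distribution. ∎

By part 2 of Theorem 1, the logarithmic order in the first statement cannot be improved.

## VIII. Conclusion

For i.i.d. inputs and fixed parameters, the optimal leakage of sparse secret sharing passes from exponentially small to logarithmic to linear as the sparsity of the shares crosses that of the input. This holds for every collusion level. For $t=z+1$ and shares no sparser than the input, a constant leakage per entry is the price of linear decoding.

Some gaps remain. For $t>z+1$, parts 1 and 2 of Theorem 1 leave a polynomial factor and an $O(\ln\ln N)$ term undetermined. We do not treat the boundary $th(\delta)=kh(\rho)$. Theorem 2 is restricted to $t=z+1$, and we do not know whether its $\ln\ln(1/\delta)$ term is necessary.

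## Appendix

### A. Proof of the Lower Bounds in Theorem 1

Consider any scheme and put $W_i=\mathrm{wt}(X_i)$. Below, $\mathcal K$ is a set of $k$ workers and $\mathcal Z$ is a coalition disjoint from $\mathcal K$. Such a coalition exists for every $\mathcal K$, since $n\ge k+z$.

*1) The case $\delta<\rho$.* The pair $(X_{\mathcal Z},X_{\mathcal K})$ determines $A$. By (E3),
$$\varepsilon\ge H(A)-H(A\mid X_{\mathcal Z})\ge H(A)-H(X_{\mathcal K})\ge H(A)-kNh(\delta).\tag{4}$$
Likewise, reconstruction from $t$ shares requires $H(A)\le tNh(\delta)$. This proves part 3.

*2) The case $\delta>\rho$, any $k$.* Let $u=\lceil k\delta N+(\ln N)/h'(\delta)\rceil$, and suppose that $\varepsilon\le p(u)/N^2$. By Lemma 2 and Pinsker's inequality, conditioning on $U=u$ changes the law of each share by at most $1/N$ in total variation. Hence $\mathbb E[W_i\mid U=u]\le\delta N+1$. Lemma 2 also gives $I(A;X_{\mathcal Z}\mid U=u)\le1$. By (E3),
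$$\ln S_{kN}(u)=H(A\mid U=u)\le1+H(X_{\mathcal K}\mid U=u)\le kNh(\delta)+O(1).$$
But (E2) gives $\ln S_{kN}(u)=kNh(\delta)+\frac12\ln N+O(1)$, a contradiction for large $N$. By (1),
$$\varepsilon>p(u)/N^2\ge e^{-kNd(\delta\|\rho)-O(\ln N)}.$$

*3) The case $\delta>\rho$, $k=1$.* Take $\lambda$ from (E4) for some $x\in(\delta,1-1/q)$. Choose $\mu>1$ such that $p(v-1)\ge\mu p(v)$ for all $v\ge(\delta+\rho)N/2$ and large $N$. Put $\eta=(\delta-\rho)/(2\delta)$ and $u_0=\lceil\delta N\rceil+C$, where the integer constant $C$ is chosen below.

For $1\le j\le u_0$, apply Lemma 3 with $w=u_0-j$ and $u=u_0-\lfloor\eta j\rfloor$. We have $u\ge(1-\eta)u_0\ge(\delta+\rho)N/2$, so $p(u)\ge\mu^{\eta j-1}p(u_0)$. Also $u-w\ge(1-\eta)j$. Therefore
$$\Pr(W_i\le u_0-j)\le\frac{2\lambda}{\lambda-1}\lambda^{-(1-\eta)j}+8\mu^{1-\eta j}\frac{\varepsilon}{p(u_0)}.$$
Summing over $j$ and using $\mathbb EW_i\le\delta N$, we obtain
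$$C\le\mathbb E(u_0-W_i)^+=\sum_{j=1}^{u_0}\Pr(W_i\le u_0-j)\le C_1+C_2\frac{\varepsilon}{p(u_0)}.$$
The constants $C_1,C_2$ depend only on $\lambda,\mu,\eta$. Choosing $C=\lceil C_1\rceil+1$ gives $\varepsilon\ge p(u_0)/C_2$. By (1), this is $\Omega(N^{-1/2}e^{-Nd(\delta\|\rho)})$.

*4) The case $\delta=\rho$.* Put
$$R_i=W_i-U/k,\qquad m=\max_i\mathbb E|R_i|,\qquad\Sigma_{\mathcal K}=\sum_{i\in\mathcal K}R_i.$$
The sparsity constraint says that $\mathbb ER_i\le0$. If $m$ is small, the weight of a share reveals much about $U$. If $m$ is large, some shares are often too light to hide $A$. We bound the sum of these two effects.

The variable $kR_i$ is integer-valued with mean absolute value at most $km$. The maximum-entropy property of the geometric law gives $H(R_i)\le\ln(1+m)+O(1)$. For $j\in\mathcal Z$, it follows that
$$I(U;X_{\mathcal Z})\ge H(U)-H(R_j)\ge\tfrac12\ln N-\ln(1+m)-O(1).\tag{5}$$

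Given $(U,W_{\mathcal K},X_{\mathcal Z})$, the input has at most $\min\{S_{kN}(U),\prod_{i\in\mathcal K}S_N(W_i)\}$ possible values. Set $G=\ln S_{kN}(U)-\sum_{i\in\mathcal K}\ln S_N(W_i)$. Then
$$\begin{aligned}I(A;X_{\mathcal Z}\mid U)&\ge I(A;X_{\mathcal Z},W_{\mathcal K}\mid U)-H(W_{\mathcal K}\mid U)\\&\ge\mathbb EG^+-k\ln(1+m)-O(1).\end{aligned}\tag{6}$$

Let $\Lambda=h'(\rho)>0$. Under the input law, a given vector of length $M$ and weight $w$ has probability $e^{-Mh(\rho)-\Lambda(w-\rho M)}$. Binomial point probabilities are $O(M^{-1/2})$. Hence
$$\ln S_{kN}(U)=kNh(\rho)+\Lambda(U-k\rho N)+\ln p(U)$$
and, uniformly in $0\le w\le N$,
$$\ln S_N(w)\le Nh(\rho)+\Lambda(w-\rho N)-\tfrac12\ln N+O(1).$$

Let $\xi=-\ln p(U)-\frac12\ln N+C'$. For a large enough constant $C'$, we have $\xi\ge0$ and
$$G\ge\tfrac{k-1}2\ln N-\Lambda\Sigma_{\mathcal K}-\xi.$$
Moreover, $\mathbb E\xi=H(U)-\frac12\ln N+C'=O(1)$. Since $\mathbb E\Sigma_{\mathcal K}\le0$, we also have $\mathbb E(-\Sigma_{\mathcal K})^+\ge\frac12\mathbb E|\Sigma_{\mathcal K}|$. Thus
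$$\mathbb EG^+\ge\max\Big\{\tfrac{k-1}2\ln N,\ \tfrac\Lambda2\mathbb E|\Sigma_{\mathcal K}|\Big\}-O(1).\tag{7}$$

It remains to choose $\mathcal K$. Let $i$ attain $m$, and let $\mathcal I\ni i$ be a set of $k+1$ workers. Then
$$R_i=\frac1k\sum_{l\in\mathcal I}\Sigma_{\mathcal I\setminus\{l\}}-\Sigma_{\mathcal I\setminus\{i\}}.$$
The absolute values of the coefficients sum to at most $3$, so some $\mathcal K$ has $\mathbb E|\Sigma_{\mathcal K}|\ge m/3$. Now use $I(A;X_{\mathcal Z})=I(U;X_{\mathcal Z})+I(A;X_{\mathcal Z}\mid U)$ with (5)–(7):
$$\varepsilon\ge\tfrac12\ln N-(k+1)\ln(1+m)+\max\Big\{\tfrac{k-1}2\ln N,\ \tfrac{\Lambda m}6\Big\}-O(1).$$

The function $\Lambda m/6-(k+1)\ln(1+m)$ is bounded below on $m\ge0$. This gives $\varepsilon\ge\frac12\ln N-O(1)$ and settles $k=1$. For general $k$, if $m\le(\ln N)^2$, the first term in the maximum gives $\varepsilon\ge\frac k2\ln N-O(\ln\ln N)$. Otherwise the second term gives $\varepsilon=\Omega((\ln N)^2)$. ∎

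### B. Proof of the Lower Bound in Theorem 2

We show that a non-zero entry either raises a rare alarm at every coalition, or appears on a short list held by all coalitions but one.

Fix $L\ge2$. For a pair $(\mathcal Z,i)$ as in Lemma 5, define the set of likely values
$$\mathcal M=\{y\in\mathbb F_q:\Pr(Y'_J=y\mid\Pi)>1/L\}.$$
It is determined by $\Pi$, and $|\mathcal M|<L$. Markov's inequality, applied to $-\ln P_{Y'_J\mid\Pi}(Y'_J\mid\Pi)$, and Lemma 5 give
$$\Pr(Y'_J\notin\mathcal M)\le h(\delta)/\ln L.\tag{8}$$

Define an event and a list by
$$\mathcal F_{\mathcal Z,i}=\{-Y_J\notin\mathcal M\},\qquad\mathcal L_{\mathcal Z,i}=(Y'_J-\mathcal M)\setminus\{0\}.$$
They have three properties.

- If $A_J=0$, then $-Y_J=Y'_J$. So $\Pr(\mathcal F_{\mathcal Z,i})\le h(\delta)/\ln L+\rho$ by (8).
- If $A_J\ne0$ and $\mathcal F_{\mathcal Z,i}$ fails, then $A_J=Y'_J+Y_J\in\mathcal L_{\mathcal Z,i}$.
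- We have $\mathbb E|\mathcal L_{\mathcal Z,i}|\le\nu_0$, where $\nu_0=L$ for $L>2$ and $\nu_0=h(\delta)/\ln2$ for $L=2$. Indeed, for $L=2$ we have $|\mathcal M|\le1$, and the list is empty whenever $Y'_J\in\mathcal M$.

For each coalition, put
$$\mathcal F_{\mathcal Z}=\bigcup_{i\notin\mathcal Z}\mathcal F_{\mathcal Z,i},\qquad\mathcal L_{\mathcal Z}=\bigcup_{i\in\mathcal Z}\ \bigcup_{\mathcal Z'\not\ni i}\mathcal L_{\mathcal Z',i}.$$
By Lemma 5, both are determined by $O_{\mathcal Z}$. Since $\rho\le\delta$,
$$\Pr(\mathcal F_{\mathcal Z})\le\kappa:=n\Big(\frac{h(\delta)}{\ln L}+\delta\Big),\qquad\mathbb E|\mathcal L_{\mathcal Z}|\le\nu:=nc\,\nu_0.$$

Consider the following non-negative function of $(A_J,O_{\mathcal Z})$:
$$\phi_{\mathcal Z}=\ln\Big(1+\frac{\mathbf 1\{\mathcal F_{\mathcal Z}\}}\kappa+\frac{(q-1)\mathbf 1\{A_J\in\mathcal L_{\mathcal Z}\}}\nu\Big).$$
If $A_J$ is replaced by an independent uniform element of $\mathbb F_q^*$, then $e^{\phi_{\mathcal Z}}$ has mean at most $3$. Apply Lemma 2 to the event $\{A_J\ne0\}$, followed by the Donsker–Varadhan inequality $D(P\|Q)\ge\mathbb E_P\phi-\ln\mathbb E_Qe^\phi$. With Lemma 5, this gives
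$$\frac{\varepsilon}{\rho N}\ge\mathbb E[\phi_{\mathcal Z}\mid A_J\ne0]-\ln3.\tag{9}$$

Fix an outcome with $A_J\ne0$. If every $\mathcal F_{\mathcal Z}$ occurs, then $\phi_{\mathcal Z}\ge\ln(1/\kappa)$ for all $\mathcal Z$. Otherwise some $\mathcal F_{\mathcal Z_0}$ fails. Each of the other $c-1$ coalitions $\mathcal Z$ contains a worker $i\notin\mathcal Z_0$, so $A_J\in\mathcal L_{\mathcal Z_0,i}\subseteq\mathcal L_{\mathcal Z}$ and $\phi_{\mathcal Z}\ge\ln((q-1)/\nu)$. Averaging (9) over all coalitions yields
$$\frac{\varepsilon}{\rho N}\ge\min\Big\{\ln\frac1\kappa,\ \gamma\ln\frac{q-1}\nu\Big\}-\ln3.\tag{10}$$

Finally we choose $L$, using $h(\delta)\le\delta\ln(eq/\delta)$ and $\frac12\le\gamma\le1$. The implied constants below depend only on $n$.

If $q\le\delta^{-4}$, take $L=2$. Then $h(\delta)\le6\delta\ln(1/\delta)$, so both $\kappa$ and $\nu$ are $O(\delta\ln(1/\delta))$. The right-hand side of (10) is at least $\Phi-\ln\ln(1/\delta)-O(1)$.

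If $q>\delta^{-4}$, take $L=q^{1/4}$. Then $h(\delta)\le2\delta\ln q$, so $\kappa\le9n\delta$. Moreover,
$$\gamma\ln\frac{q-1}\nu\ge\frac38\ln q-O(1)\ge\ln\frac1\delta-O(1).$$
The right-hand side of (10) is at least $\ln(1/\delta)-O(1)\ge\Phi-O(1)$. ∎

### C. Proof of Proposition 1

Fix a pair $(\mathcal Z,i)$, let $\tau=\sqrt{\varepsilon/(2N)}$, and write $\|\cdot\|$ for the total variation distance. By Lemma 5, both $I(A_J;\Pi,Y_J)$ and $I(A_J;\Pi,Y'_J)$ are at most $\varepsilon/N$.

Let $Q_a$ be the unconditional law of $(\Pi,a-Y_J)$. Given $A_J=a$, we have $Y'_J=a-Y_J$. Pinsker's and Jensen's inequalities show that $P_{\Pi,Y'_J\mid A_J=a}$ is within $\tau$ of each of $P_{\Pi,Y'_J}$ and $Q_a$, on average over $A_J$. Hence
$$\sum_a\Pr(A_J=a)\,\|P_{\Pi,Y'_J}-Q_a\|\le2\tau.$$

Every $a$ has probability at least $\rho/q$, and the uniform average of the $Q_a$ is $P_\Pi\times\mathrm{Unif}(\mathbb F_q)$. By convexity,
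$$\|P_{\Pi,Y'_J}-P_\Pi\times\mathrm{Unif}(\mathbb F_q)\|\le2\tau/\rho.$$

A law on $\mathbb F_q$ at distance $\theta$ from uniform gives each point mass at least $(1-q\theta)/q$. By concavity, its entropy is at least $(1-q\theta)\ln q$. Averaging over $\Pi$ and using Lemma 5, we obtain
$$h(\delta)\ge H(Y'_J\mid\Pi)\ge(1-2q\tau/\rho)\ln q.$$
Solving for $\varepsilon=2N\tau^2$ proves the proposition. ∎
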